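# Random Disclosure: Incentivized Exploration with Combinatorial Actions and the Price of Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can make greedy agents explore by deciding in advance whose outcomes each agent will see. For bandits with a constant number of arms, this is known to give near-optimal regret even under *transitivity*: an agent who sees an outcome also sees everything its author saw. We determine the attainable rates when actions share components. In combinatorial semi-bandits with $d$ items and actions of size at most $m$, showing each past outcome independently with a small fixed probability gives regret $\tilde O(m\sqrt{dT})$. In contrast, there is an instance with $\mathrm{polylog}(T)$ items on which every transitive policy has regret $\Omega(T^{2/3})$, and this exponent is tight. Random disclosure of individual transitions also gives $\sqrt T$ regret for greedy planners in tabular Markov Decision Processes (MDPs).

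## 1 Introduction

Users of an online platform read earlier reviews, choose what looks best, and leave reviews of their own. If everyone sees everything, the population runs the greedy bandit algorithm, which can settle on a bad action forever (Banihashem et al., 2023). Incentivized exploration asks how a platform can prevent this by controlling information alone (Kremer et al., 2014).

Most solutions hide the data and issue Bayesian incentive-compatible recommendations (Mansour et al., 2020). This approach extends to combinatorial actions (Hu et al., 2022; Sellke, 2023) and to reinforcement learning (Simchowitz and Slivkins, 2024). However, it needs agents who reason about the platform's algorithm, or trust it without evidence.

Immorlica, Mao, Slivkins and Wu (2020) proposed an alternative in which each agent is shown raw outcomes and acts on their averages. They impose two requirements. Disclosure must be *unbiased*, meaning that the rounds shown to each agent are chosen before any data arrive. It must also be *transitive*, so that each agent sees a complete, self-contained history. Policies with both properties are called *order-based*. For a constant number of arms, they construct an order-based policy with regret $\tilde O(\sqrt T)$.

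Their analysis treats the arms as separate objects. Many decisions, such as routes, slates and plans, are assembled from shared components, and the number of actions is then exponential. It has remained open whether data disclosure can achieve $\sqrt T$ regret in such problems with polynomial dependence on the number of components.

We show that unbiased disclosure can, and that order-based disclosure cannot.

**Contributions.**

1. **Square-root regret from unbiased disclosure.** Showing each outcome with a fixed probability gives regret $O(m\sqrt{dT}\log(dT))$, for every action family and any correlation between items (Theorem 4).

2. **A tight exponent for order-based disclosure.** On one instance with $\mathrm{polylog}(T)$ items, every order-based policy has regret at least $T^{2/3}/2$, even if it is designed with full knowledge of the instance (Theorem 5). Publishing in batches attains this exponent (Proposition 6).

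3. **Reinforcement learning.** Greedy planners who see a random subset of past transitions have regret $\tilde O(H^3S^2\sqrt{AT})$ in tabular MDPs with unknown dynamics (Appendix B).

Both the upper and the lower bound concern the same effect. Greedy agents resample items that look too good and abandon items that look too bad, so estimates acquire a negative bias. Over a large action, these biases add up faster than the noise that might offset them. Random disclosure amplifies the noise until it dominates. Under transitivity, correcting the bias requires merging substantially different histories, which makes the resulting history larger. Our hard instance forces so many successive merges that the history would have to be longer than the horizon.

### 1.1 Related work

**Incentivized exploration.** The closest work is Immorlica et al. (2020), whose notions of unbiased and order-based disclosure we adopt. For Bayesian recommendations, Sellke and Slivkins (2021) and Hu et al. (2022) reduce the cost of incentives to that of collecting initial samples. Our lower bound is not caused by unsampled items: its first agent samples every item. To our knowledge, no regret guarantees polynomial in the problem size were known for data-independent disclosure with combinatorial actions or in MDPs.

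**Exploration by resampling.** Osband and Van Roy (2015) proposed bootstrapping with artificial data. Kveton et al. (2019) analyze a version whose number of pseudo-observations grows with the sample size. Sub-sampling algorithms (Baransi et al., 2014; Baudry et al., 2020) choose sample sizes from the observed counts, so they are not unbiased in the above sense. Keeping each past episode with a fixed probability was used as a heuristic for language models by Monea et al. (2024).

**A single pseudo-observation.** Cassel et al. (2025) and Cassel and Rosenberg (2026) show that one pseudo-observation makes the mean of an i.i.d. batch optimistic with constant probability, the latter for arbitrary nonnegative losses. We borrow this way of handling skewed distributions, and the transition estimate of the second paper. Their algorithms select among batches according to the observed values, which our platform cannot do.

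**Bias of adaptively collected data.** The negative bias of bandit sample means was studied by Nie et al. (2018). The principle that subsampling limits the effects of adaptivity appears in adaptive data analysis (Blanc, 2023).

## 2 The Thinned Mean Estimator

We begin with the statistical fact behind our upper bounds. It concerns a sum of means, each estimated from the same random subset of adaptively collected records.

Fix $T\ge2$, a filtration $(\mathcal F_s)$, and a fixed number of records, less than $T$. Record $s$ consists of an $\mathcal F_{s-1}$-measurable set $I_s\subseteq[m]$ and $\mathcal F_s$-measurable values $x_{s,i}\in[-1,1]$ for $i\in I_s$. We assume $\mathbb E[x_{s,i}\mid\mathcal F_{s-1}]=\mu_i\le 1/2$. Values within a record may be dependent.

Let $\xi_s$ be i.i.d. Bernoulli$(p)$ variables, independent of the records. The *thinned means* and their total error are

$$
\hat\mu_i=\frac{1+\sum_{s:\,i\in I_s}\xi_sx_{s,i}}{1+\sum_{s:\,i\in I_s}\xi_s},
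\qquad
X=\sum_{i\in[m]}(\hat\mu_i-\mu_i).
$$

We write $\mathbb E_\xi$ for expectation over $\xi$ with the records fixed, and $u_\pm=\max\{\pm u,0\}$. The following lemma is proved in Appendix A.1.

**Lemma 1 (Relative bias).** *Let $\Lambda\ge1$ and suppose that $\eta=\sqrt{p\Lambda}\le1/200$. With probability at least $1-3T^{m+1}e^{-\Lambda}$ over the records,*

$$
\mathbb E_\xi X\ \ge\ -6\eta\,\mathbb E_\xi|X-\mathbb E_\xi X| .
$$

Thus any negative bias is a small fraction of the fluctuation created by thinning. No lower bound on the variance is needed, because the pseudo-observation covers the case of small fluctuations. We mostly use the lemma in the following form.

**Corollary 2.** *On the event of Lemma 1, $-\mathbb E_\xi X\le\mathbb E_\xi X_+$.*

*Proof.* Let $b=-\mathbb E_\xi X$, which we may assume is positive. Since $X+b$ is centered, $\mathbb E_\xi|X+b|=2\mathbb E_\xi(X+b)_+\le2(\mathbb E_\xi X_++b)$. Hence $b\le12\eta(\mathbb E_\xi X_++b)\le(\mathbb E_\xi X_++b)/2$. ∎

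## 3 Setting and Notations

**Semi-bandits.** There are $d$ items and a family $\mathcal A$ of subsets of $[d]$, each of size at most $m$. Agents $t=1,\dots,T$ arrive in order, with $T\ge2$. Agent $t$ chooses $a_t\in\mathcal A$. A reward vector $x_t\in[-1,1]^d$ is then drawn independently from a fixed distribution with mean $\mu$. Her *outcome* is $(a_t,(x_{t,i})_{i\in a_t})$. For a vector $v$, let $v(a)=\sum_{i\in a}v_i$.

As in Immorlica et al. (2020), the means are kept away from the top of the range.

**Assumption 3.** *Every item has $\mu_i\le1/2$.*

**Disclosure.** Agent $t$ sees the outcomes of a set $V_t\subseteq[t-1]$, called her *view*. A policy is *unbiased* if all views are chosen, possibly at random, before the first round. It is *order-based* if in addition

$$
s\in V_t\ \Longrightarrow\ V_s\subseteq V_t. \tag{1}
$$

**Agents.** Let $n_{t,i}$ be the number of observations of item $i$ in $V_t$. Agent $t$ computes

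$$
\hat\mu_{t,i}=\frac{1+\sum_{s\in V_t:\,i\in a_s}x_{s,i}}{1+n_{t,i}} \tag{2}
$$

and plays $a_t\in\arg\max_{a\in\mathcal A}\hat\mu_t(a)$, breaking ties by a fixed order. Each item thus starts with one favorable review. After rescaling rewards to $[0,1]$, this is one of the estimation rules permitted by Immorlica et al. (2020).

**Regret.** Let $a^\star$ maximize $\mu(a)$, and let $\Delta_t=\mu(a^\star)-\mu(a_t)$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_t$.

**Additional notation.** Let $N_{t,i}$ be the number of agents before $t$ who played item $i$, whether or not they are in $V_t$. Let $\kappa=\lceil6\log(2dT)\rceil$.

## 4 Policy and Main Results

Our policy has a single parameter and never inspects the data.

> **Algorithm 1: Random Disclosure**
>
> 1. **Input:** rate $p$.
> 2. For each pair $s<t$, place $s$ in $V_t$ independently with probability $p$.
> 3. For $t=1,\dots,T$, show agent $t$ the outcomes of $V_t$.

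**Main results.** The first theorem is proved in Sections 5 and 6.

**Theorem 4.** *Algorithm 1 with $p=1/(200^2m\kappa)$ satisfies, on every instance,*

$$
R_T\le4800\,\kappa\,m\sqrt{dT}+m .
$$

A learner who controls the actions has minimax regret of order $\sqrt{mdT}$, up to logarithms (Kveton et al., 2015). Theorem 4 therefore has the optimal dependence on $d$ and $T$ up to logarithms, and loses a factor of $\sqrt m$.

Algorithm 1 is not transitive. The second theorem, proved in Section 7, shows that this is unavoidable.

**Theorem 5.** *For every sufficiently large $T$, there is an instance with $d\le(5\log T)^{46}$ items on which every order-based policy has $R_T\ge T^{2/3}/2$.*

On the same instance, Algorithm 1 has regret $\tilde O(\sqrt T)$. The exponent $2/3$ is attained by a simple policy (see Appendix A.2).

**Proposition 6.** *There is an order-based policy with $R_T=O(\sqrt\kappa\,m\,d^{1/3}T^{2/3})$ on every instance.*

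Consequently, among guarantees of the form $\mathrm{poly}(d,\log T)\,T^\alpha$, the best exponent is $1/2$ for unbiased policies and $2/3$ for order-based policies.

The upper bounds are for the rule (2), and not for every behavior allowed by Immorlica et al. The lower bound applies to any behavioral model that permits (2). It uses correlated items, and it does not exclude a $\sqrt T$ bound with exponential dependence on $d$.

## 5 Thinning as a Tool for Exploration

Analyses of randomized exploration usually show that the optimal action looks optimistic with constant probability (Abeille and Lazaric, 2017; Russo, 2019). A comparison of first moments suffices here. Define

$$
X_t=\hat\mu_t(a^\star)-\mu(a^\star),\qquad O_t=\hat\mu_t(a_t)-\mu(a_t).
$$

Since the agent is greedy,

$$
0\le\Delta_t\le O_t-X_t. \tag{3}
$$

The term $O_t$ involves items that are being played, so it shrinks over time. The term $X_t$ may involve items that are no longer played. The next lemma removes it.

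**Lemma 7.** *Under the conditions of Theorem 4, $\mathbb E\Delta_t\le2\,\mathbb E(O_t)_++2mT^{-4}$.*

*Proof.* Apply Lemma 1 to the items of $a^\star$ and the records $s<t$, with $I_s=a_s\cap a^\star$ and $\Lambda=m\kappa$. The view $V_t$ is independent of these records. The failure probability is at most $3T^{m+1}e^{-m\kappa}\le T^{-4}$, and $\Delta_t\le2m$ always.

By (3), $X_t\le O_t$. Hence, on the event of the lemma, Corollary 2 gives

$$
\mathbb E_\xi\Delta_t\le\mathbb E_\xi O_t+\mathbb E_\xi(X_t)_+\le2\,\mathbb E_\xi(O_t)_+ .\qquad∎
$$

## 6 Regret Analysis

It remains to bound the overestimation of the played actions. Let $\mathcal E$ be the event that, for all $t$ and $i$,

$$
\Big|\sum_{s\in V_t:\,i\in a_s}(x_{s,i}-\mu_i)\Big|\le\sqrt{2\kappa n_{t,i}}, \tag{4}
$$

$$
n_{t,i}\ge pN_{t,i}/2\quad\text{whenever }pN_{t,i}\ge8\kappa. \tag{5}
$$

**Lemma 8 (Good event).** *We have $\Pr(\mathcal E)\ge1-T^{-4}$. On $\mathcal E$, for all $t$ and $i$,*

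$$
|\hat\mu_{t,i}-\mu_i|\le6\sqrt{\kappa/(pN_{t,i}+1)} .
$$

*Proof.* For (4), condition on the views and apply Lemma 11. For (5), condition on the outcomes before $t$ and apply Chernoff's bound to $n_{t,i}\sim\mathrm{Bin}(N_{t,i},p)$. The total failure probability is at most $dT(2T+1)e^{-\kappa}\le T^{-4}$.

By (4),

$$
|\hat\mu_{t,i}-\mu_i|\le\frac{2+\sqrt{2\kappa n_{t,i}}}{n_{t,i}+1}\le3\sqrt{\frac{\kappa}{n_{t,i}+1}}. \tag{6}
$$

If $pN_{t,i}\ge8\kappa$, the claim follows from (5). Otherwise the claimed bound is at least $2$ and holds trivially. ∎

*Proof of Theorem 4.* By Cauchy–Schwarz,

$$
\sum_t\sum_{i\in a_t}(N_{t,i}+1)^{-1/2}\le2\sum_i\sqrt{N_{T+1,i}}\le2\sqrt{dmT}.
$$

Since $pN+1\ge p(N+1)$, on $\mathcal E$ we have $\sum_t(O_t)_+\le12\sqrt{\kappa dmT/p}=2400\kappa m\sqrt{dT}$. Off $\mathcal E$ we use $O_t\le2m$. Summing Lemma 7 gives $R_T\le4800\kappa m\sqrt{dT}+6mT^{-3}$. ∎

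## 7 Lower Bound Analysis

By conditioning on the views, we may assume that the policy is deterministic. Let $\lambda=\lceil4\log T\rceil$, which we assume exceeds a large absolute constant. Set

$$
L=\lambda^5,\quad r=\lambda^{13},\quad M=\lambda^{15},\quad n_0=\lambda^{12},\quad\epsilon=\lambda^{-4},\quad\delta=\lambda^{-6},\quad\beta_l=\frac{2L-l}{20L}.
$$

Note that $n_0^{-1/2}=\sqrt{\lambda/r}=\delta$, and that $\beta_l\in[1/20,1/10]$ for $l\in[L]$.

**Items.** Each round draws independent uniform signs $\sigma_1,\dots,\sigma_r$. Let $D=Lr(M+2)$. The items are:

| Item | Number | Reward |
|---|---|---|
| gate | one for each $(l,j)\in[L]\times[r]$ | $\sigma_j$ |
| mirror | one for each $(l,j)$ | $-\sigma_j$ |
| bait | $M$ for each $(l,j)$ | $\beta_l\sigma_j$ |
| prize | one | $T^{-1/3}$ |
| toll | one | $-1$ |
| padding | $n_0(D+2)$ | $0$ |

There are at most $\lambda^{46}$ items, and Assumption 3 holds.

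**Actions.** A *bundle* of $(l,j)$ consists of its gate, its mirror and one of its baits.

- An action of *level* $l\in[L]$ contains all gates of levels below $l$, together with at most one bundle of $(l,j)$ for each $j$.
- The single action of level $L+1$ contains all gates and the prize.
- The *survey* contains every item. It has no level.

Level $L+1$ is optimal. The other levels have regret $T^{-1/3}$, and the survey has regret $1$.

Informally, the mirror cancels the gate within a bundle, so an agent takes the bundles whose baits looked good in the surveys. This erases the positive gate estimates and leaves the negative ones in place. Higher levels contain all these gates, and so they look bad. Having many baits keeps the agents' choices stable while this happens.

**The good event.** For a view $V$, let $n(V)$ be the number of surveys in it, and let $W_j(V)$ be the sum of $\sigma_j$ over those surveys. Let $\mathcal G$ be the event that the following hold for every $t$.

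- **(G1)** For all $s\in V_t$ and all $j$, $\;|W_j(V_t)-W_j(V_s)|\le\sqrt{2\lambda(n(V_t)-n(V_s))}$.

- **(G2)** Consider the observations in $V_t$ of one gate, or of all gates of one level, or of one bait outside surveys. If there are $N$ of them, their signs sum to at most $\sqrt{2\lambda N}$ in absolute value.

- **(G3)** If $n=n(V_t)\ge n_0$, then both $\sum_j(W_j(V_t))_+$ and $\sum_j(W_j(V_t))_-$ lie in $[r\sqrt n/4,\ r\sqrt n]$. Moreover, at most $2r/\lambda$ indices satisfy $|W_j(V_t)|\le\sqrt n/\lambda$.

Condition (G1) says that nested views with nearly the same number of surveys have nearly the same survey sums. The other two conditions control the noise within a view. The next two lemmas are proved in Sections 7.2 and 7.1, respectively.

**Lemma 9 (Good event).** $\Pr(\mathcal G)\ge1/2$.

**Lemma 10 (Growth).** *Suppose that $\mathcal G$ holds, and let $0\le l\le L$. If agent $t$ plays a level greater than $l$ and $n(V_t)\le T^{2/3}$, then $n(V_t)\ge n_0(1+\epsilon)^l$.*

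*Proof of Theorem 5.* Suppose that $\mathcal G$ holds. If more than $T^{2/3}$ surveys are played, then $\sum_t\Delta_t\ge T^{2/3}$. Otherwise Lemma 10 applies to every agent. Since $(1+\epsilon)^L\ge2^\lambda>T$, nobody plays level $L+1$. Every agent then has $\Delta_t\ge T^{-1/3}$, and again $\sum_t\Delta_t\ge T^{2/3}$. Lemma 9 completes the proof. ∎

### 7.1 Proof of Lemma 10 (Growth)

We use induction on $l$. Suppose first that $n(V_t)<n_0$. The padding then has total estimate at least $D+2$. At most $D+1$ items have negative estimates, each at least $-1$. So the survey is strictly best, which proves the case $l=0$.

Now let $l\ge1$, assume the claim for $l-1$, and let $t$ be the earliest agent who violates it for $l$. Write $n=n(V_t)$ and $W_j=W_j(V_t)$. Then $n_0\le n<n_0(1+\epsilon)^l$ and $n\le T^{2/3}$. We show that agent $t$ strictly prefers level $l$ to every higher level, which is a contradiction.

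**Step 1: the level-$l$ agents in $V_t$ saw nearly the same surveys.** By (1), every $s\in V_t$ has $n(V_s)\le n$. Since $t$ is the earliest violator, nobody in $V_t$ plays a level above $l$.

Let $q$ be the number of level-$l$ agents in $V_t$. By the induction hypothesis, each such agent $s$ has $n(V_s)\ge n_0(1+\epsilon)^{l-1}>n/(1+\epsilon)$. So (G1) gives

$$
|W_j(V_s)-W_j|\le\sqrt{2\lambda\epsilon n}\le\frac{\sqrt n}{2\lambda}. \tag{7}
$$

We record two facts about any view $V\subseteq V_t$.

- **(a)** The gate and mirror of $(l,j)$ are observed in the same rounds of $V$. Their rewards cancel, so their estimates have a positive sum.
- **(b)** Suppose that $V$ contains at most $\lambda^2n$ level-$l$ agents. Then some bait of $(l,j)$ has at most $\lambda^2n/M=n\lambda^{-13}$ observations outside surveys. By (G2), their signs sum to at least $-2\delta\sqrt n$.

**Step 2: which bundles they take.** Call $j$ *hot* if $W_j>\sqrt n/\lambda$, *cold* if $W_j<-\sqrt n/\lambda$, and *borderline* otherwise. Let $q_j$ be the number of level-$l$ agents in $V_t$ who take a bundle of $(l,j)$. We claim that

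$$
q_j=0\ \text{ for cold }j,\qquad q_j\ge\min\{q,\lambda^2n\}\ \text{ for hot }j. \tag{8}
$$

Let $j$ be cold, and suppose that $s$ is the first level-$l$ agent in $V_t$ to take one of its bundles. Since $V_s\subseteq V_t$, she has seen these items only in surveys. Her estimate of the bundle is

$$
\frac{3+\beta_lW_j(V_s)}{n(V_s)+1}.
$$

This is negative, because (7) gives $W_j(V_s)\le-\sqrt n/(2\lambda)\le-\lambda^5/2$. Dropping the bundle would increase her estimate, a contradiction.

Let $j$ be hot, and let $s$ be one of the first $\lambda^2n$ level-$l$ agents in $V_t$. By (7), $W_j(V_s)\ge\sqrt n/(2\lambda)>2\delta\sqrt n$. By (b), some bait of $(l,j)$ has a positive estimate for her, and by (a), so does its bundle. She therefore takes a bundle of $(l,j)$. This proves (8).

**Step 3: the higher levels.** From now on, all estimates are those of agent $t$. Put

$$
\omega=\frac{r\sqrt n}{n+1},\qquad P=\frac{\sum_j(W_j)_+}{r\sqrt n}\in[1/4,1].
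$$

Let $F_k$ be the total estimate of the gates of level $k$. Let $G_k$ be the largest total estimate of a feasible choice of bundles at level $k$, and let $G_{L+1}$ be the estimate of the prize. The best action of level $k$ has estimate

$$
U_k=\sum_{k'<k}F_{k'}+G_k .
$$

For $l<k\le L$, the items of level $k$ have been seen only in surveys. Using (G2) and $1\le\delta\sqrt n$,

$$
F_k\le\frac{r+\sqrt{2\lambda rn}}{n+1}\le3\delta\omega,
\qquad
G_k=\sum_j\frac{(3+\beta_kW_j)_+}{n+1}\le(\beta_kP+3\delta)\omega .
$$

The bound on $G_k$ also holds for $k=L+1$, because $n\le T^{2/3}$ gives

$$
G_{L+1}=\frac{1+nT^{-1/3}}{n+1}\le\frac{2\omega}{r}.
$$

For $k>l$ we have $(\beta_l-\beta_k)P\ge(k-l)/(80L)\ge10\delta(k-l)$. It follows that

$$
U_k-U_l\le F_l-G_l+\big(\beta_kP+3\delta(k-l)\big)\omega\le F_l-G_l+(\beta_lP-7\delta)\omega .
$$

It therefore suffices to prove

$$
F_l-G_l\le(6\delta-\beta_lP)\,\omega. \tag{9}
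$$

**Step 4: level $l$.** The gate of $(l,j)$ has estimate $u_j=(1+S_j)/(1+n+q_j)$, where $S_j$ is the sum of its observed signs. By (G2),

$$
u_j\le2\sqrt{\frac{\lambda}{n+q_j}}\le\frac{4\omega}{r}\sqrt{\frac{\lambda n}{n+q_j}}. \tag{10}
$$

Cold gates have $u_j=(1+W_j)/(n+1)$ by (8). Thus (G3) and (10) give

$$
\sum_{j\text{ cold}}u_j\le\Big(\delta+\frac1\lambda-\frac14\Big)\omega\le-\frac\omega5,
\qquad
\sum_{j\text{ borderline}}(u_j)_+\le\frac{8\omega}{\sqrt\lambda}\le\frac{\omega}{20}. \tag{11}
$$

*Case $q>\lambda^2n$.* By (8) and (10), the hot gates contribute at most $4\omega/\sqrt\lambda\le\omega/20$ to $F_l$. Together with (11), this gives $F_l\le-\omega/10\le-\beta_lP\omega$. Since $G_l\ge0$, (9) follows.

*Case $q\le\lambda^2n$.* Now $q_j=q$ for every hot $j$. By the definition of $u_j$,

$$
(1+n+q)F_l=r+\sum_jS_j+\sum_j(q-q_j)u_j .
$$

In the last sum, hot indices have weight $0$, cold indices have weight $q$, and borderline indices have weight in $[0,q]$. By (11), that sum is nonpositive. By (G2), $\sum_jS_j\le\sqrt{2\lambda r(n+q)}$. Since $\sqrt z/(z+1)$ is decreasing for $z\ge1$,

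$$
F_l\le\frac{r+\sqrt{2\lambda rn}}{n+1}\le3\delta\omega .
$$

Next, applying (a) and (b) to $V_t$ gives

$$
G_l\ge\sum_j\frac{\beta_l(W_j-2\delta\sqrt n)_+}{(1+\delta)(n+1)}\ge\beta_l(P-3\delta)\,\omega .
$$

These two bounds imply (9). ∎

### 7.2 Proof of Lemma 9 (Good Event)

Views are fixed, and each action is chosen before that round's signs are drawn. So every sum in (G1) and (G2) is over signs that are selected before they are revealed. For (G1), these are the signs of the surveys in $V_t\setminus V_s$.

There are at most $T^2r+2Td$ such sums, each with at most $rT$ terms. By Lemma 11, the probability that any of these bounds fails is at most $\mathrm{poly}(\lambda)\,T^3e^{-\lambda}=o(1)$.

For (G3), fix $t$. The sign vectors of the surveys in $V_t$, listed in order, form an initial segment of an i.i.d. sequence. Fix $n\in[n_0,T]$, and let $W_j$ be the coordinate sums of its first $n$ vectors.

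We have $\mathbb EW_j^2=n$ and $\mathbb EW_j^4\le3n^2$. By symmetry and Lemma 12,

$$
\sqrt{n/12}\le\mathbb E(W_j)_\pm\le\sqrt n/2 .
$$

Changing one sign changes $\sum_j(W_j)_\pm$ by at most $2$. By McDiarmid's inequality, each of these two sums is within $\sqrt{2\lambda rn}\le2\delta r\sqrt n$ of its mean, except with probability $2e^{-\lambda}$. This gives the first part of (G3).

Each value of $W_j$ has probability at most $n^{-1/2}$, and the values are spaced by $2$. Hence $\Pr(|W_j|\le\sqrt n/\lambda)\le1/\lambda+\delta$. By Hoeffding's inequality, at most $(1/\lambda+2\delta)r\le2r/\lambda$ indices are borderline, except with probability $e^{-\lambda}$.

A union bound over $t$ and $n$ costs $5T^2e^{-\lambda}=o(1)$. ∎

## A Additional Proofs

### A.1 Proof of Lemma 1 (Relative Bias)

Let $N_i$ be the number of records containing $i$, and put $\zeta_{s,i}=x_{s,i}-\mu_i$. Define

$$
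\nu_i=pN_i,\qquad n_i=\sum_{s:\,i\in I_s}\xi_s,\qquad Z_i=\sum_{s:\,i\in I_s}\xi_s\zeta_{s,i},\qquad\Gamma=\sum_i\frac1{\nu_i+1}.
$$

Then $\hat\mu_i-\mu_i=(Z_i+c_i)/(n_i+1)$, where $c_i=1-\mu_i\in[1/2,2]$. Jensen's inequality and the identity $\mathbb E_\xi\frac1{n_i+1}=\frac{1-(1-p)^{N_i+1}}{p(N_i+1)}$ give

$$
\frac1{\nu_i+1}\le\mathbb E_\xi\frac1{n_i+1}\le\frac2{\nu_i+1}. \tag{12}
$$

**A linear proxy.** Let $w_i=\mathbb E[1/(2+\mathrm{Bin}(N_i-1,p))]$, with $w_i=1$ if $N_i=0$. Since $\nu_iw_i=\mathbb E_\xi[n_i/(n_i+1)]$, two applications of Jensen's inequality give

$$
\frac1{\nu_i+2}\le w_i\le\frac1{\nu_i+1}. \tag{13}
$$

Define

$$
y_s=\sum_{i\in I_s}w_i\zeta_{s,i},\qquad Q=\sum_sy_s^2,\qquad Y=\sum_s\xi_sy_s=\sum_iw_iZ_i .
$$

Then $|y_s|\le2\Gamma$. If $i\in I_s$, then $\mathbb E_\xi[\xi_s/(n_i+1)]=pw_i$. Together with (12), this gives

$$
\mathbb E_\xi X=\mathbb E_\xi Y+\sum_ic_i\,\mathbb E_\xi\frac1{n_i+1}\ge\mathbb E_\xi Y+\frac\Gamma2. \tag{14}
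$$

**The event on the records.** Fix a candidate count vector in $\{0,\dots,T-1\}^m$, and use it in place of $(N_i)$ to define $w$, $\Gamma$ and $y_s$. Then $(y_s)$ is a martingale difference sequence.

Fix $k\in[T]$ and let $\theta=1/(4\Gamma k)$. For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$ (Cesa-Bianchi et al., 2007). Hence $\mathbb E\exp(-\theta\sum_sy_s-\theta^2Q)\le1$. By Markov's inequality and a union bound, except with probability $T^{m+1}e^{-\Lambda}$,

$$
-\sum_sy_s\le\frac{Q}{4\Gamma k}+4\Gamma k\Lambda
$$

holds for all candidate vectors and all $k$. Take the actual count vector and $k=\lfloor\sqrt{Q/\Lambda}/(4\Gamma)\rfloor+1$. This is at most $T$, because $Q\le4\Gamma^2T$. We obtain

$$
-\sum_sy_s\le2\sqrt{\Lambda Q}+4\Lambda\Gamma. \tag{15}
$$

Let $\bar\zeta_i$ be the average of $\zeta_{s,i}$ over all records containing $i$, or $0$ if there are none. By Lemma 11, except with probability $2mTe^{-\Lambda}$, every $i$ has $\nu_i\bar\zeta_i^2\le2p\Lambda\le1$. Since $\bar\zeta_i^2\le4$, this gives

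$$
\bar\zeta_i^2\le\frac5{\nu_i+1}. \tag{16}
$$

The total failure probability is at most $3T^{m+1}e^{-\Lambda}$. From now on, fix records that satisfy (15) and (16).

**The proxy is close to $X$.** We have

$$
\hat\mu_i-\mu_i-w_iZ_i=\frac{c_i}{n_i+1}+\frac{Z_i}{n_i+1}\big(1-w_i(n_i+1)\big).
$$

Given $n_i$, the retained values of item $i$ are a uniform sample without replacement from numbers in $[-1,1]$. Therefore $\mathbb E_\xi[Z_i^2\mid n_i]\le n_i^2\bar\zeta_i^2+n_i$. Using (12) and (16) for the first bound below, and (13) for the second,

$$
\mathbb E_\xi\frac{Z_i^2}{(n_i+1)^2}\le\frac7{\nu_i+1},
\qquad
\mathbb E_\xi\big(1-w_i(n_i+1)\big)^2\le\frac1{(\nu_i+2)^2}+\frac{\nu_i}{(\nu_i+1)^2}\le\frac1{\nu_i+1}.
$$

Cauchy–Schwarz and (12) now give

$$
\mathbb E_\xi|X-Y|\le(4+\sqrt7)\Gamma\le7\Gamma. \tag{17}
$$

**The fluctuation of the proxy.** Let $v^2=p(1-p)Q$ be the variance of $Y$. The centered summands of $Y$ are independent and bounded by $2\Gamma$, so

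$$
\mathbb E_\xi(Y-\mathbb E_\xi Y)^4\le3v^4+4\Gamma^2v^2 .
$$

If $v\ge2\Gamma$, Lemma 12 gives $\mathbb E_\xi|Y-\mathbb E_\xi Y|\ge v/2$. In all cases, by (17),

$$
v\le2\,\mathbb E_\xi|Y-\mathbb E_\xi Y|+2\Gamma\le2\,\mathbb E_\xi|X-\mathbb E_\xi X|+30\Gamma .
$$

By (15) and $p\le1/2$, we have $\mathbb E_\xi Y=p\sum_sy_s\ge-3\eta v-4\eta^2\Gamma$. Substituting into (14),

$$
\mathbb E_\xi X\ge-6\eta\,\mathbb E_\xi|X-\mathbb E_\xi X|+\Big(\frac12-90\eta-4\eta^2\Big)\Gamma .
$$

The last term is nonnegative for $\eta\le1/200$. ∎

### A.2 Proof of Proposition 6

The argument follows that of R-max (Brafman and Tennenholtz, 2002). If $T<d$, the trivial bound $2mT$ suffices. Otherwise, divide the agents into consecutive batches of size $b=\lceil(T/d)^{2/3}\rceil$, and show each agent all earlier batches. This policy is order-based.

All agents in a batch play the same action. So in every view, each item has either no observations or at least $b$. Inequality (4), and hence (6), holds with probability at least $1-T^{-4}$. On this event, observed items have error at most $3\sqrt{\kappa/b}$, and unobserved items are overestimated.

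By (3), $\Delta_t\le6m\sqrt{\kappa/b}$ unless $a_t$ contains an unobserved item, which happens in at most $d$ batches. Thus

$$
R_T\le2mdb+6mT\sqrt{\kappa/b}+m .\qquad∎
$$

### A.3 Existing Results

The following facts are standard (see Boucheron et al., 2013). The first is the Azuma–Hoeffding inequality with a union bound over the number of selected terms.

**Lemma 11.** *Suppose that variables in $[-1,1]$ are revealed one at a time, each with conditional mean $\mu$ given the past. Whether a variable is selected is decided before it is revealed, and at most $n$ are selected. Let $N$ be the number selected, and let $Z$ be their sum minus $N\mu$. Then $|Z|\le\sqrt{2\lambda N}$ with probability at least $1-2ne^{-\lambda}$.*

**Lemma 12 (Hölder).** *If $0<\mathbb EU^4<\infty$, then $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}$.*

Chernoff's bound states that a binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. McDiarmid's inequality states that a function of $n$ independent variables, which changes by at most $c$ when one variable changes, deviates from its mean by more than $c\sqrt{\lambda n/2}$ with probability at most $2e^{-\lambda}$.

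## B Extension to Markov Decision Processes

**Problem setup.** Each agent plays one episode of an MDP with $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. At a triple $z=(h,s,a)$, a reward $x\in[-1,1]$ and a next state $s'$ are drawn from an unknown distribution. Mean rewards are at most $1/2$.

Here the platform discloses transitions instead of whole episodes. For each earlier episode and each step, agent $t$ sees that transition independently with probability $p$. These choices are again made in advance.

Let $B_h=H-h+1$, and let $n_z$ be the number of transitions from $z$ that agent $t$ sees. Starting from $\hat V_{H+1}=0$, she computes

$$
\hat Q(z)=\frac{B_h+\sum\big(x+\hat V_{h+1}(s')\big)}{1+n_z},\qquad\hat V_h(s)=\max_a\hat Q(h,s,a),
$$

where the sum runs over those transitions. She then plays the greedy policy $\pi_t$. Note that $|\hat V_h|\le B_h$. Let $\pi^\star$ be an optimal policy, with value functions $V^\star$ and $Q^\star$. The regret is $R_T=\mathbb E\sum_t\Delta_t$, where $\Delta_t=V_1^\star(s_1)-V_1^{\pi_t}(s_1)$.

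**Theorem 13.** *Let $\kappa=\lceil6\log(2SAHT)\rceil$ and $p=1/((200SH)^2\kappa)$. Then*

$$
R_T\le4800\,\kappa H^3S^2\sqrt{AT}+H .
$$

### B.1 Proof of Theorem 13

**Reduction to overestimation.** Fix $t$. For $z=(h,s,\pi_h^\star(s))$, define

$$
e_{h,s}=\frac{B_h+\sum\big(x+V^\star_{h+1}(s')\big)}{1+n_z}-Q^\star(z).
$$

Let $\hat P_{h,s}(s')$ be the number of disclosed transitions from $z$ to $s'$, divided by $1+n_z$. Since $\hat V_h(s)\ge\hat Q(z)$,

$$
\hat V_h(s)-V_h^\star(s)\ge e_{h,s}+\sum_{s'}\hat P_{h,s}(s')\big(\hat V_{h+1}-V_{h+1}^\star\big)(s').
$$

Set $\hat q_1(s)=\mathbf 1\{s=s_1\}$ and $\hat q_{h+1}=\sum_s\hat q_h(s)\hat P_{h,s}$. Unrolling the recursion gives

$$
\hat V_1(s_1)-V_1^\star(s_1)\ge X:=\sum_{h,s}\hat q_h(s)\,e_{h,s}.
$$

So (3) holds with this $X$ and with $O_t=\hat V_1(s_1)-V_1^{\pi_t}(s_1)$.

The values $(x+V_{h+1}^\star(s'))/B_h$ lie in $[-1,1]$ and have mean at most $1/2$. Apply Lemma 1 to each pair $(h,s)$, with $m=1$, $\Lambda=\kappa$ and $\eta=1/(200SH)$. Except with probability $3SHT^2e^{-\kappa}\le T^{-4}$, all pairs satisfy

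$$
\mathbb E_\xi e_{h,s}\ge-6\eta f_{h,s},\qquad\text{where }f_{h,s}=\mathbb E_\xi|e_{h,s}-\mathbb E_\xi e_{h,s}| .
$$

Fix such a history. Then $X\ge Y-C$, where

$$
Y=\sum_{h,s}\hat q_h(s)\big(e_{h,s}-\mathbb E_\xi e_{h,s}\big),\qquad C=6\eta\sum_{h,s}\hat q_h(s)f_{h,s}\ge0 .
$$

Disclosure is independent across triples, and $\hat q_h$ depends only on steps before $h$. In lexicographic order, the terms of $Y$ are therefore martingale differences. Each partial sum has mean absolute value at most $\mathbb E_\xi|Y|$, so each term has mean absolute value at most $2\mathbb E_\xi|Y|$. That is,

$$
\mathbb E_\xi[\hat q_h(s)]\,f_{h,s}\le2\,\mathbb E_\xi|Y| .
$$

It follows that $\mathbb E_\xi C\le12\eta SH\,\mathbb E_\xi|Y|\le\mathbb E_\xi|Y|/4$. Since $Y$ is centered, $\mathbb E_\xi Y_+=\mathbb E_\xi|Y|/2$, and so

$$
-\mathbb E_\xi X\le\mathbb E_\xi C\le\mathbb E_\xi Y_+-\mathbb E_\xi C\le\mathbb E_\xi X_+ .
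$$

As in Lemma 7, we conclude that $\mathbb E\Delta_t\le2\mathbb E(O_t)_++2HT^{-4}$.

**Bounding the overestimation.** Let $b_t(z)=\hat Q(z)-\mathbb E_z[x+\hat V_{h+1}(s')]$, where $\mathbb E_z$ is over a fresh transition from $z$. By telescoping, $O_t$ is the expected sum of $b_t$ along a trajectory of $\pi_t$.

Apply Lemma 11, after rescaling by $B_h$ and with parameter $S+\kappa$, to every $t$, every $z$, and each of the $2^S$ corners $V$ of $[-B_{h+1},B_{h+1}]^S$. It bounds the centered sum of $x+V(s')$ over the disclosed transitions by $2H\sqrt{S\kappa n_z}$. This sum is affine in $V$, so the bound extends to $V=\hat V_{h+1}$.

Together with the analogue of (5), these bounds fail with probability at most $SAHT(2T+1)e^{-\kappa}\le T^{-4}$. When they hold, the argument of Lemma 8 gives

$$
b_t(z)\le\min\Big\{2H,\ 3H\sqrt{\frac{S\kappa}{n_z+1}}\Big\}\le6H\sqrt{\frac{S\kappa}{p(N_{t,z}+1)}},
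$$

where $N_{t,z}$ counts all visits to $z$ before episode $t$.

The visited triples $z_{t,h}$ satisfy $\sum_{t,h}(N_{t,z_{t,h}}+1)^{-1/2}\le2H\sqrt{SAT}$. Therefore

$$
R_T\le24H^2S\sqrt{AT\kappa/p}+6HT^{-3}\le4800\,\kappa H^3S^2\sqrt{AT}+H .\qquad∎
$$
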